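# Scheduling for Linear Remote Estimation with Unreliable Feedback: Complexity and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes a time-varying Gauss–Markov source of dimension $n$ and decides, at time-varying prices, when to send its estimate to a linear decoder. Packets are erased with probability $\lambda$ and acknowledgements with probability $\rho$. Soleymani, Assaad, and Baras solve this scheduling problem on a grid with $n(n+3)/2$ axes, against $n$ axes when feedback is reliable. We ask how far this can be improved. Let $s$ be the input length plus the ratio of the total price to the tolerated error. We show that the value function can be evaluated at a given initial mismatch in time $s^{\mathcal O(n^2)}$, and in time $s^{\mathcal O(n)}$ when $\rho=0$. Our main result is a matching lower bound: for $\rho=1$ and every fixed rational $\lambda\in(0,1)$, time $s^{\Omega(n^2)}$ is necessary unless the exponential time hypothesis fails. For all fixed rational $\lambda\in(0,1)$ and $\rho\in(0,1]$, the evaluation is PSPACE-hard when $n$ is part of the input and prices are written in binary. For the same channels, and with no complexity assumption, we construct a source in each dimension for which an innovation-driven scheduler needs $\Omega(\varepsilon^{-n(n+3)/4})$ memory states to come within $\varepsilon$ of the optimum.

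## I. Introduction

In a cyber-physical system, a sensor that pays for each packet must decide when its information is worth sending. The decision depends on what the monitor already knows, which the sensor learns through acknowledgements. When acknowledgements can be lost, the sensor has to estimate the monitor's estimate.

Soleymani, Assaad, and Baras [1] showed that, for an $n$-dimensional Gauss–Markov source and a linear decoder, it suffices to keep the conditional mean and covariance of the mismatch between the two estimates. Their algorithm tabulates the value function over these variables in
$$\mathcal O\big(N d_0\, d_1^{\,n}\, d_2^{\,n(n+1)/2}\big)$$
operations [1, Corollaries 1 and 4]. Here $N$ is the horizon, $d_0$ is a number of samples, and $d_1,d_2$ are numbers of grid points per axis. With reliable feedback the last factor disappears [1, Corollary 3]. The authors name scalable methods as a direction for future work. Our objective is to decide whether the quadratic exponent comes from their method or from the problem itself.

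### A. Related Work

For scalar sources, threshold policies are optimal over lossless channels [2] and over lossy channels with reliable feedback [3]. Nourian *et al.* [4] treated imperfect acknowledgements for policies that ignore the realised measurements. Tzortzis and Charalambous [5] recently showed that the sensor's belief under noisy acknowledgements is a Gaussian mixture with linearly many components. This makes filtering tractable, but they leave scheduling open.

Existing lower bounds concern other models. Papadimitriou and Tsitsiklis [6] proved PSPACE-completeness for general partially observed decision processes. Chow and Tsitsiklis [7] showed that grids are essentially optimal when costs and transition densities are accessed through an oracle. Both arguments rely on the freedom to design the dynamics and the costs. Sensor selection for Kalman filtering is NP-hard [8], but that difficulty lies in choosing among many sensors. Here there is one sensor, the action is binary, the noise is Gaussian, and the cost is quadratic. We know of no earlier hardness result for this setting.

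Our proofs use several known devices. Trimming the state space of a dynamic program goes back to Ibarra and Kim [9]. Grouping variables to bound an exponent from below follows Chen *et al.* [10]. Encoding discrete choices in a low-dimensional concave minimisation is familiar from norm maximisation [11], [12].

### B. Contributions and Outline

All our results concern the linear decoder of [1], time-varying parameters, and a given initial mismatch. We prove that, without feedback and under the exponential time hypothesis, the best possible exponent has order $n^2$, whereas order $n$ suffices with reliable feedback. For fixed rational rates $0<\lambda<1$ and $0<\rho\le1$, we prove PSPACE-hardness. For these rates we also prove an unconditional memory bound that exhibits the exact dimension $n(n+3)/2$. The main step is to turn the encoder's uncertainty into a programmable memory with order $n^2$ registers.

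Section II formulates the problem. Sections III and IV state and discuss the lower bounds, and Section V gives the upper bound. Section VI treats special cases, and Section VII concludes. The main proofs are in the Appendix.

### C. Preliminaries

We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, $t^+=\max\{t,0\}$, and $A_{t,k}=A_{t-1}\cdots A_k$ with $A_{k,k}=I$. Norms are Euclidean or Frobenius. The exponential time hypothesis (ETH) says that, for some $\delta>0$, no deterministic algorithm solves 3-SAT with $v$ variables in time $\mathcal O(2^{\delta v})$. We use two published results.

*Fact 1 [13].* Under ETH, there is $\delta_0>0$ such that 3-colourability of $v$-vertex graphs cannot be decided in time $\mathcal O(2^{\delta_0v})$.

*Fact 2 [14].* Let the variables of a formula in conjunctive normal form be set in order, alternately by a player and by a fair coin, with the player seeing all earlier values. For some constant ratio below one, it is PSPACE-hard to approximate the maximum expected number of satisfied clauses within that ratio.

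## II. Problem Statement

### A. Source Model

The source is
$$x_{k+1}=A_kx_k+w_k,\qquad y_k=C_kx_k+v_k,$$
with $x_k\in\mathbb R^n$. The initial state and the noises are independent and Gaussian. The noises have zero means and covariances $W_k\succ0$ and $V_k\succ0$. The encoder's Kalman estimate has error covariance $Q_k$ and satisfies
$$\check x_{k+1}=A_k\check x_k+\xi_{k+1},$$
where the scaled innovations $\xi_k\sim\mathcal N(0,\Sigma_k)$ are independent.

By Lemma 1 in the Appendix, every sequence $\Sigma_k\succeq0$ arises in this way, and the two descriptions can be converted into each other in polynomial time. We therefore specify a source by $A_k$ and $\Sigma_k$.

### B. Channel Model

In slot $k$ the encoder chooses $u_k\in\{0,1\}$. If $u_k=1$, it sends $\check x_k$ and pays $\alpha_k\ge0$. The packet is delivered if $\gamma_k=1$, and the encoder learns $\gamma_k$ if $\theta_k=1$. These binary variables are independent of each other and of the source, with $\mathsf P(\gamma_k=0)=\lambda$ and $\mathsf P(\theta_k=0)=\rho$. A transmission is thus *acknowledged*, *reported lost*, or *unanswered*.

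The decoder sets $\hat x_{k+1}=A_k\check x_k$ after a delivery and $\hat x_{k+1}=A_k\hat x_k$ otherwise. The mismatch $\tilde e_k=\check x_k-\hat x_k$ obeys
$$\tilde e_{k+1}=(1-u_k\gamma_k)A_k\tilde e_k+\xi_{k+1}.$$
Given the encoder's information, its mean $\breve e_k$ and covariance $R_k$ satisfy [1]
$$\begin{aligned}\breve e_{k+1}&=(1-\bar\theta_k)A_k\breve e_k+\xi_{k+1},\\ R_{k+1}&=(1-\bar\theta_k)A_k\big(R_k+\bar\theta_k\breve e_k\breve e_k^T\big)A_k^T.\end{aligned}\tag{1}$$
Here $\bar\theta_k$ equals $1$ after an acknowledged transmission, $1-\lambda$ after an unanswered one, and $0$ otherwise. We put $S_k=R_k+\breve e_k\breve e_k^T$.

### C. A Computational Problem

A policy chooses $u_k$, possibly at random, from the innovations, actions, and feedback seen so far. For a given $\tilde e_0=e_0$, its cost is
$$J=\mathsf E\sum_{k=0}^{N-1}\big(\alpha_ku_k+|\tilde e_{k+1}|^2\big).\tag{2}$$
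Let $J^\star$ be the minimum cost, and let $a=\sum_k\alpha_k$. The value function tabulated in [1, Algorithm 1] equals $J^\star+\sum_{k=1}^N\operatorname{tr}Q_k$ at time $0$ and state $(e_0,0)$.

**Definition 1 (Evaluation problem).** Given rational $\lambda,\rho,A_k,\Sigma_k,\alpha_k,e_0$, and $\varepsilon>0$, compute $J^\star$ to within $\varepsilon$. The *size* $s$ is the length of the input in bits plus $a/\varepsilon$.

*Remark 1.* Reference [1] also asserts that this decoder is globally optimal. We do not use that assertion, and our results say nothing about other decoders.

*Remark 2.* A weighted cost $\tilde e_k^T\Theta_k^T\Theta_k\tilde e_k$ with invertible $\Theta_k$ reduces to (2) through the change of coordinates $\tilde e_k\mapsto\Theta_k\tilde e_k$.

## III. Main Results

The first theorem shows that the quadratic exponent cannot be avoided.

**Theorem 1.** *Fix a rational $\lambda\in(0,1)$, let $\rho=1$, and assume ETH. There are $c>0$ and $n_0$ such that, for every $n\ge n_0$, no deterministic algorithm solves the evaluation problem in dimension $n$ in time $\mathcal O(s^{cn^2})$.*

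*Proof.* The argument has three steps.

(i) A scheduling problem can simulate any program of priced writes to, and tests of, a positive semi-definite matrix (Lemma 4).

(ii) Such programs can operate order $n^2$ integer counters and charge concave costs on them (Lemma 5).

(iii) These counters can encode graph colouring.

The details are in the Appendix. ∎

The next two theorems cover every positive backward error rate.

**Theorem 2.** *Fix rational $\lambda\in(0,1)$ and $\rho\in(0,1]$. When $n$ is part of the input, the evaluation problem is PSPACE-hard, even for $\varepsilon=1$. For $\rho=1$, it remains so when $s$ is polynomial in the input length.*

**Theorem 3.** *Fix $n\ge1$, $\lambda\in(0,1)$, and $\rho\in(0,1]$. There are an instance of dimension $n$ and a constant $c>0$ with the following property. If the actions of a policy from time $n+2$ onwards depend on the history up to time $n+1$ only through a label with $K$ values, then*
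$$J\ge J^\star+c\,K^{-4/(n(n+3))}.$$

Both are proved in the Appendix.

*Remark 3.* In Theorem 3, accuracy $\varepsilon$ requires $(c/\varepsilon)^{n(n+3)/4}$ labels. This is the number of points in the grid of [1] with $d_1=d_2=\sqrt{c/\varepsilon}$. The label may be any function of the history.

## IV. Discussion

The lower bounds rest on the observation that $S_k$ is a memory. Suppose that the encoder must use exactly one of two slots, and that an innovation arrives between them. An early transmission leaves that innovation in $S_k$ with greater weight than a late one. Averaged over many small innovations, these choices *write* an almost deterministic number into $S_k$. If estimation error is charged between the two slots, the best choice depends on a linear function of $S_k$, so it *reads* the memory.

These operations are monotone: a write only increases $S_k$, and a larger $S_k$ only makes a read favour the early slot. Monotone interactions of this kind give a tractable problem, as Proposition 2 illustrates. Hardness needs a negation, and we obtain one from Gaussian small-ball probabilities. When a second innovation follows the two slots, an early transmission leaves a quadratic form with one degree of freedom, and a late one leaves a form with two. The first has the larger mean, yet it is also more likely to be very small.

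The hard instances are time-varying and open-loop unstable. For $\rho=1$, all entries of $A_k$, $\Sigma_k$, and $\alpha_k$ are polynomially bounded. For fixed $\rho<1$, an acknowledgement erases the memory, and our reduction compensates with exponentially large prices. This is why Theorem 2 covers these rates and Theorem 1 does not.

## V. Computational Aspects

The operation counts in [1] do not relate the grid to the accuracy. The next theorem provides a guarantee in the same terms as Theorem 1, with no stability or conditioning assumption.

**Theorem 4.** *A deterministic algorithm solves the evaluation problem in time $s^{\mathcal O(n^2)}$. If $\rho=0$ or $\lambda=0$, it runs in time $s^{\mathcal O(n)}$.*

*Proof.* The algorithm has three phases.

1. Subtract the estimation cost of always transmitting. The remaining value function lies in $[0,a]$.
2. Generate states forward in time through (1), with rounded innovations. Keep one state from each group in which certain linear forms have the same leading binary digits.
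3. Solve the resulting finite dynamic program backward in time.

The forms and the error analysis are given in the Appendix. ∎

Under ETH, Theorems 1 and 4 determine the best exponent up to a constant factor. They also show that, in high dimension, removing the feedback makes the problem strictly harder.

## VI. Special Cases

### A. Unreliable Channels with Rare Feedback

**Proposition 1.** *Theorem 1 remains true if $\rho=1$ is replaced by $\rho=1-1/(1+Na)$.*

*Proof.* Use the functions $U_k$ of Lemma 2, whose values lie in $[0,a]$. With probability $\rho$, a transmission leads to the same state as it does without feedback. Backward induction gives $|J^\star(\rho)-J^\star(1)|\le N(1-\rho)a\le1$. The proof of Theorem 1 tolerates this extra error. ∎

### B. Measurement-Independent Schedules without Feedback

**Proposition 2.** *For $\rho=1$, a best schedule among those that ignore the measurements can be found in time polynomial in the input length, with $n$ part of the input.*

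*Proof.* Let $c_k=\sum_{j<k}u_j$. Since the innovations are independent and centred,
$$J=\sum_{k=0}^{N-1}\alpha_k(c_{k+1}-c_k)+\sum_{t=1}^N\sum_{k=0}^t m_{k,t}\,\lambda^{c_t-c_k},$$
where $m_{0,t}=|A_{t,0}e_0|^2$ and $m_{k,t}=\operatorname{tr}(A_{t,k}\Sigma_kA_{t,k}^T)$ for $k\ge1$. The constraints are $c_0=0$ and $0\le c_{k+1}-c_k\le1$. A sum of convex functions of differences of bounded integer variables, under bounds on those differences, can be minimised in polynomial time [15]. ∎

The quadratic exponent thus requires both missing acknowledgements and dependence on the realised measurements.

## VII. Conclusions

For time-varying systems with the linear decoder, the quadratic exponent in the dynamic program of [1] can be improved by at most a constant factor unless ETH fails. The obstruction already appears without feedback. At fixed rates $0<\lambda<1$ and $0<\rho\le1$, the dimension $n(n+3)/2$ also bounds from below the memory of near-optimal schedulers. We have not determined the best time exponent for fixed $\rho<1$, or the complexity for time-invariant systems.

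## Appendix: Derivation of Main Results

Auxiliary symbols are local to each proof. By an $LDL^T$ factorisation and rescaling, every rational $\Sigma\succeq0$ can be written in polynomial time as
$$\Sigma=GDG^T,\tag{3}$$
with $G$ rational and square, and $D$ diagonal with rational entries in $[1,4]$.

**Lemma 1.** *The matrices $\Sigma_k$ of a source with rational parameters are computable in polynomial time. Conversely, from rational $A_k$ and $\Sigma_k\succeq0$ one can construct such a source in polynomial time, with $\tilde e_0$ ranging over $\mathbb R^n$.*

*Proof.* We have $\Sigma_k=M_k-Q_k$, where $M_k$ is the prediction error covariance. Both terms are Schur complements in the covariance of $(x_k,y_0,\dots,y_k)$.

For the converse, take $M_0=C_0=V_0=I$. Given $Q_k$, factor $\Sigma_{k+1}$ as in (3), and let $\mu$ be the least integer exceeding $\operatorname{tr}(A_kQ_kA_k^T+\Sigma_{k+1})$. Set
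$$W_k=\mu I-A_kQ_kA_k^T,\qquad C_{k+1}=G^T,\qquad V_{k+1}=\mu^2D^{-1}-\mu G^TG.$$
Both covariances are positive definite. Then $M_{k+1}=\mu I$, the innovation covariance is $\mu^2D^{-1}$, and $\xi_{k+1}$ has covariance $GDG^T$. Since $Q_{k+1}=\mu I-\Sigma_{k+1}$, all bit lengths stay polynomial. ∎

The next two lemmas concern a bounded form of the value function.

**Lemma 2.** *Let $\Pi_N=0$, $\Pi_k=\lambda A_k^T(I+\Pi_{k+1})A_k$, and $B_k=(1-\lambda)A_k^T(I+\Pi_{k+1})A_k$. Every policy satisfies*
$$J=e_0^T\Pi_0e_0+\sum_{k=1}^N\langle I+\Pi_k,\Sigma_k\rangle+\mathsf E\sum_{k=0}^{N-1}\big[\alpha_ku_k+(1-u_k)\langle B_k,S_k\rangle\big].$$
*The value function $U_k(\breve e_k,R_k)$ of the last sum lies in $[0,a]$.*

*Proof.* Given the past and $u_k$, the mean of $S_{k+1}$ is $(\lambda+(1-\lambda)(1-u_k))A_kS_kA_k^T+\Sigma_{k+1}$. Take the inner product with $I+\Pi_{k+1}$ and telescope. The stage costs are non-negative, and always transmitting costs at most $a$. ∎

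Fix $0<\delta\le1/16$. By (3), write $\xi_k=G\omega$ with $\omega\sim\mathcal N(0,D)$. Round $\omega$ to a cubic grid of spacing $\delta/n$ inside $[-2n/\delta,2n/\delta]^n$, and to zero outside. The result $\hat\omega$ takes $(n/\delta)^{\mathcal O(n)}$ values, and $|\hat\omega-\omega|\le\delta$ with probability at least $1-\delta$. Put $\hat\xi_k=G\hat\omega$, $\hat\xi_0=0$, and $B_{t,k}=A_{t,k}^TB_tA_{t,k}$.

**Lemma 3.** *Let $k\ge1$. Suppose that, for all $k\le t<N$,*
$$|B_{t,k}^{1/2}(m-m')|\le\delta|B_{t,k}^{1/2}m|,\qquad|\langle B_{t,k},R-R'\rangle|\le\delta\langle B_{t,k},R\rangle.\tag{4}$$
*Then $|\mathsf EU_k(m+\xi_k,R)-\mathsf EU_k(m'+\hat\xi_k,R')|\le15Na\sqrt\delta$.*

*Proof.* We first record a case of the Carbery–Wright inequality [16]: every Gaussian vector $X$ satisfies
$$\mathsf P\big(|X|^2<\delta\,\mathsf E|X|^2\big)\le2\sqrt\delta.\tag{5}$$
To see this, normalise $\mathsf E|X|^2=1$ and rotate to independent coordinates $\mathcal N(\mu_i,\sigma_i^2)$. Since $e^{-x}\le(1+2x)^{-1/2}$ for $x\ge0$,
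$$\mathsf Ee^{-t|X|^2}\le\prod_i(1+2t\sigma_i^2+2t\mu_i^2)^{-1/2}\le(1+2t)^{-1/2}.$$
Markov's inequality with $t=1/(2\delta)$ gives (5).

Run both systems with the same actions, feedback, and later innovations. Define
$$X_t=B_t^{1/2}\Big(A_{t,k}m+\sum_{j=k}^tA_{t,j}\xi_j\Big),\qquad q_t=|X_t|^2+\langle B_{t,k},R\rangle,$$
and define $X_t',q_t'$ likewise from $m',\hat\xi_k,R'$. Splitting on whether a delivery has occurred since time $k$ gives
$$\langle B_t,S_t\rangle=w_tq_t+r_t,\qquad\langle B_t,S_t'\rangle=w_tq_t'+r_t,$$
with common $w_t,r_t\ge0$.

When $|\hat\omega-\omega|\le\delta$, condition (4) and $D\succeq I$ give $|X_t-X_t'|\le2\delta(\mathsf E|X_t|^2)^{1/2}$. By (5), outside an event of probability $\delta+2N\sqrt\delta$, we have $|X_t-X_t'|\le2\sqrt\delta|X_t|$ for all $t$. Each of $q_t,q_t'$ is then at most $1+12\sqrt\delta$ times the other.

Condition on $\omega$. Let either system copy the optimal actions of the other until this comparison first fails, and always transmit from then on. A failure at time $t$ is observable at time $t$. The expected extra cost is at most $a(12\sqrt\delta+\delta+2N\sqrt\delta)$. ∎

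For the lower bounds, fix rational $\lambda\in(0,1)$ and $\rho\in(0,1]$, and put $\kappa=1/\lambda-1$. We use two intermediate one-player games. In each, the player sees the whole past and may randomise. The *value* is the least expected total payment. The *magnitude* of a game is its bit length plus the absolute values of all its numbers. We write "poly" for a bound polynomial in the magnitude, with constants depending only on $\lambda$ and $\rho$.

**Definition 2 (Program).** A program of width $p$ is a list of instructions acting on a $p\times p$ matrix $Z$, initially zero. All data are rational, with $P,\Gamma,\Gamma'\succeq0$ and $\pi$ of either sign.

- *Write* $(\Gamma,\pi)$. The player chooses $z\in[0,1]$ and pays $\pi z$. Then $(1+\kappa z)\Gamma$ is added to $Z$.
- *Test* $(P,\Gamma,\Gamma',\pi)$. The player chooses $b\in\{0,1\}$ and pays $b(\pi-\langle P,Z\rangle)$. Then fresh independent vectors $g\sim\mathcal N(0,\Gamma)$ and $h\sim\mathcal N(0,\Gamma')$ are revealed, and $Z$ is increased by
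$$(1+\kappa b)(g+h)(g+h)^T+\kappa(1-b)hh^T.\tag{6}$$

Each instruction ends with $Z\leftarrow LZL$ for a specified coordinate projection $L$, by default the identity.

**Lemma 4.** *From a program of width $p$, one can compute in poly time an instance of dimension $p+1$ and a number $J_0$ such that $J^\star-J_0$ is within $1$ of the value of the program. If $\rho=1$, the entries of $A_k$, $\Sigma_k$, and $\alpha_k$ are at most poly.*

*Proof.* We make five approximations, each with error at most $1/5$.

*Step 1: Removing the writes.* Replace each write by $r$ tests $(0,\Gamma/r,0,\pi/r)$, and let $z$ be the fraction of them with $b=1$. The payment is $\pi z$, and the increment is
$$(1+\kappa z)\Gamma+\sum_{j=1}^r(1+\kappa b_j)(g_jg_j^T-\Gamma/r).$$
The sum consists of martingale differences, so its $L^2$ norm is at most $\mathrm{poly}/\sqrt r$ under every strategy.

A strategy for the new program gives one for the old, by drawing the $g_j$ privately and announcing $z$. A strategy for the old program gives one for the new, by rounding $z$ and ignoring the $g_j$. For given decisions, the payments are poly-Lipschitz in the increments. Hence a polynomial $r$ changes the value by at most $1/5$. We may now assume that the program consists of $T$ tests $(P_i,\Gamma_i,\Gamma_i',\pi_i)$ with projections $L_i$.

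*Step 2: The instance.* Call a transmission an *attempt* if it is not reported lost. This has probability $q=1-\lambda(1-\rho)$. Put $\beta=\rho/q$. Independently of the others, an attempt is acknowledged with probability $1-\beta$, delivered but unanswered with probability $\beta(1-\lambda)$, and lost with probability $\beta\lambda$.

The mismatch consists of a *payload* in $\mathbb R^p$, initially $0$, and a scalar *guard*, initially $1$. There are $3T$ stages of $H\ge2D$ slots each, where $H=2D$ if $\rho=1$. The integers $D$, $K$, and $H$ will be chosen in this order. Except in the last slot of a stage, the state matrix is $I$ and there is no noise. The last slots are as follows.

| Stage $j$ | State matrix | Payload noise | Target $\bar c_j$ |
|---|---|---|---|
| $3i-2$ (free) | $I$ | $g_i\sim\mathcal N(0,\Gamma_i)$ | $2D(i-1)$ |
| $3i-1$ (pinned) | $I$ | $h_i\sim\mathcal N(0,\Gamma_i')$ | $2D(i-1)+1$ |
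| $3i$ (pinned) | $\lambda^{-D}\operatorname{diag}(L_i,1)$ | none | $2Di$ |

These three stages form round $i$. Until Step 6 we allow singular weights, and we charge error only at the ends of stages.

- After a free stage $j=3i-2$, the payload has weight $P_i/((1-\beta\lambda)\beta^{\bar c_j})$.
- After a pinned stage $j$, the guard is $0$ if some packet has been delivered and $\lambda^{-D\lfloor j/3\rfloor}$ otherwise. We weight it so that the second case costs $K\omega(\beta\lambda)^{-\bar c_j}$, where $\omega=2\lambda/((1+\lambda)(1-\beta\lambda))$.

A transmission in stage $j$ has price $q\sum_{l\ge j}p_l$. For pinned $l$ we set $p_l=K\beta^{-\bar c_l}$. The other $p_l$ are fixed in Step 4.

*Step 3: A relaxation.* Let the encoder make up to $H$ attempts per stage directly, at price $\sum_{l\ge j}p_l$ each. A reported loss leaves the state unchanged and can be simulated privately. Every actual policy therefore gives a relaxed policy with the same expected cost.

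For a relaxed policy, let $c_j$ be the number of attempts it would make in stages $1,\dots,j$ if none were acknowledged. This number depends only on private randomness and on the noise before stage $j$. It is therefore independent of the sequence of attempt outcomes.

Put $[c]=\sum_{l=0}^{c-1}\beta^l$. Given $c_j$, the expected number of attempts in these stages, up to and including the first acknowledged one, is $[c_j]$. The probability of no delivery is $(\beta\lambda)^{c_j}$. Summation by parts gives
$$J=\sum_{j\text{ pinned}}\mathsf Ef_j(c_j)+\mathsf EY+\mathsf E[\text{price paid after the first acknowledgement}],\tag{7}$$
where
$$f_j(c)=K\beta^{-\bar c_j}[c]+K\omega(\beta\lambda)^{c-\bar c_j}.$$
The variable $Y$ is $\sum_{j\text{ free}}p_j[c_j]$ plus the conditional expectation of the total payload cost, given the noise, the private randomness, and the acknowledgements.

*Step 4: Compliant policies.* Call a policy *compliant* if $c_j=\bar c_j$ at all pinned stages and it is silent after an acknowledgement. It is described by the bits $b_i=c_{3i-2}-\bar c_{3i-2}$, which form an arbitrary strategy for the program.

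Let $m_i$ and $Z_i'$ be the mean and second moment of the payload after round $i$, given the noise, the bits, and no acknowledgement so far. Under this conditioning, attempts are lost independently with probability $\lambda$. Round $i$ maps a payload $e$ to
$$\lambda^{-D}\psi L_i\big(\phi e+\phi^{1-b_i}g_i+h_i\big).$$
Here $\phi$ indicates that the first attempt of the round is lost, $\psi$ indicates that the other $2D-1$ are lost, and $\phi^0=1$. Hence
$$m_i=\lambda^{D-1}L_i\big(\lambda m_{i-1}+\lambda^{1-b_i}g_i+h_i\big).$$
Squaring shows that $Z_i'$ follows the recursion of the program, with the increment (6) supplemented by $m_{i-1}(g_i+h_i)^T$ and its transpose. The vector $m_{i-1}$ has $L^2$ norm at most $\lambda^D\mathrm{poly}$ and is independent of $g_i,h_i$. The program's matrix $Z_i$ therefore satisfies
$$\|Z_i'-Z_i\|_{L^2}\le\lambda^D\mathrm{poly}.\tag{8}$$

Let $e$ be the payload at the start of round $i$, and let $\bar c=2D(i-1)$. The free stage erases $e$ exactly when $b_i=1$, no earlier attempt was acknowledged, and the new attempt is delivered. The unconditional second moment after that stage is thus
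$$\mathsf E[ee^T]+\Gamma_i-(1-\beta\lambda)\beta^{\bar c}\,\mathsf E[b_iZ_{i-1}'].\tag{9}$$

The vector $e$ is a sum of fixed linear images of the earlier noises, each multiplied by the indicator that no later packet was delivered. For $g_l$, this indicator depends only on the attempt outcomes and $b_l$. For $h_l$, it depends only on the outcomes. Given the outcomes, the terms are martingale differences, so they are orthogonal. Given $b_l$, the indicator has mean
$$1-\beta^c+\beta^c(\beta\lambda)^{\bar c-c},$$
where $c=2D(l-1)+b_l$ for $g_l$ and $c=2D(l-1)+1$ for $h_l$. It follows that $\mathsf E[ee^T]$ is an explicit affine function of the numbers $\mathsf Eb_l$. By (9), the expected payload cost is
$$\text{const}+\sum_ir_i\,\mathsf Eb_i-\sum_i\mathsf E\big[b_i\langle P_i,Z_{i-1}'\rangle\big],$$
with rational coefficients computable in poly time.

Set $p_{3i-2}=\beta^{-2D(i-1)}(\pi_i-r_i)$. By (8), we can choose $D$, with $\lambda^{-D}\le\mathrm{poly}$, so that the following holds for every compliant policy: up to a known constant, $\mathsf EY$ is within $1/5$ of the expected payment in the program.

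When $\rho=1$, we have $\beta=1$. The squared expansion $\lambda^{-2D(i-l)}$ then cancels the survival probability $\lambda^{\bar c-c}$ up to a factor of at most $1/\lambda$. In this case the free $p_j$ are at most poly.

*Step 5: Enforcing compliance.* With $d=c-\bar c_j$,
$$f_j(c+1)-f_j(c)=K\beta^d\Big(1-\frac{2\lambda^{d+1}}{1+\lambda}\Big).$$
This is negative for $d\le-1$ and positive for $d\ge0$. At $d=-1$ and $d=0$, its modulus is at least $K_1:=K(1-\lambda)/2$. Thus $f_j(c)\ge f_j(\bar c_j)+K_1$ for $c\ne\bar c_j$. We also require $K\ge2\sum_{j\text{ free}}|p_j|$, so that every attempt costs at least $K/2\ge K_1$.

Choose $\Lambda$ such that $Y\ge-\Lambda$ for all policies and $\|Y\|_{L^2}\le\Lambda$ for compliant ones. If $\rho=1$, then $[c_j]\le6DT$, and Step 4 allows $\Lambda\le\mathrm{poly}$. If $\rho<1$, then $[c_j]\le1/(1-\beta)$, and the payload has norm at most $\lambda^{-DT}\sum_i(|g_i|+|h_i|)$. So $\Lambda\le2^{\mathrm{poly}}$ suffices. In neither case does $\Lambda$ depend on the later choices of $K$ and $H$.

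Take any relaxed policy. Let $\eta$ be the probability that some pinned $c_j$ misses its target or that an attempt follows an acknowledgement. Outside this event, the compliant policy with $b_i=\mathbf 1\{c_{3i-2}>\bar c_{3i-2}\}$ makes the same attempts. If $Y'$ is its version of $Y$, then $\mathsf EY\ge\mathsf EY'-2\Lambda\sqrt\eta$. By (7), the cost of the given policy minus that of the compliant one is at least
$$K_1\eta-2\Lambda\sqrt\eta\ge-\Lambda^2/K_1.$$
Choose $K$ so that $\Lambda^2/K_1\le1/5$. The relaxed optimum is then within $1/5$ of the compliant optimum.

*Step 6: Returning to the model.* If $\rho=1$, a compliant policy is already an actual policy. Otherwise let $H=2DH'$. Implement each attempt by repeating after reported losses, with at most $H'$ transmissions, and fall silent if this fails. Failure has probability at most $2DT\lambda^{H'}$, and the total cost has $L^2$ norm at most $H\,2^{\mathrm{poly}}$. By the Cauchy–Schwarz inequality, a polynomial $H'$ makes the error at most $1/5$.

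Finally, replace each weight $\Omega_k$, including the zero ones, by $\Theta_k^T\Theta_k$ with $\Theta_k$ rational and
$$\Omega_k+\tau I\preceq\Theta_k^T\Theta_k\preceq\Omega_k+2\tau I.$$
Such a matrix is obtained by rounding a Cholesky factor. No policy becomes cheaper. Under implemented compliant policies, the second moments of the state sum to at most $2^{\mathrm{poly}}$, and to at most poly if $\rho=1$. Taking $1/\tau$ of the corresponding order adds at most $1/5$ to their cost. Remark 2 now gives an instance of (2), with all entries at most poly when $\rho=1$. ∎

The next lemma supplies the negation and organises the memory.

**Definition 3 (Counter game).** A counter game is a list of instructions, with rational data, acting on integer counters $x_1,\dots,x_d$ that start at zero.

- *Move* $(i,\pi)$. The player chooses $b\in\{0,1\}$, pays $\pi b$, and adds $b$ to $x_i$.
- *Toss* $(i)$. A fresh fair bit is added to $x_i$.
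- *Charge* $(\ell,\pi)$. The player pays $\min\{0,\pi-\ell^Tx\}$, where $\ell\in\mathbb Q^d$ has arbitrary signs.

**Lemma 5.** *From a game with $\binom m2$ counters, one can compute in poly time a program of width $m+3$ whose value, up to a computed constant, is within $1$ of the value of the game.*

*Proof.* Coordinates $1,2,3$ are scratch space, and $E_j$ denotes the projection onto coordinate $j$. Each counter is assigned a pair of the other $m$ coordinates, with unit vectors $v,v'$. Put $\Gamma_\pm=(v\pm v')(v\pm v')^T/(2\kappa)$, so that
$$\kappa(\Gamma_+-\Gamma_-)=vv'^T+v'v^T.\tag{10}$$

For independent standard normal scalars $g,h$, define
$$X_1=(1+\kappa)(g+h)^2,\qquad X_0=(g+h)^2+\kappa h^2,\qquad\varphi_b(t)=\mathsf E(t-X_b)^+.$$
The form $X_1$ has rank one and $X_0$ has rank two. As $t\downarrow0$, $\mathsf P(X_1\le t)$ therefore has order $\sqrt t$, while $\mathsf P(X_0\le t)$ has order $t$. Hence we can fix a rational $c>0$ such that
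$$\Delta:=\varphi_1(c)-\varphi_0(c)\in(0,c].$$

*Moves.* Implement a move by four instructions, where $K$ is large.

1. A write with matrix $E_1+\Gamma_+$ and decision $z$.
2. A write with matrix $(c/\kappa)E_2+\Gamma_-$ and decision $z'$.
3. A test with $P=(2Kc/\kappa)E_1$, $\Gamma=\Gamma'=E_2$, and decision $b$.
4. A noiseless test with $P=KE_2$ and $\pi=K(c+c/\kappa)$, after which the scratch coordinates are projected out.

The prices of the first three instructions can contribute any linear function of $(z,z',b)$, so we calculate up to affine terms. Since $Z_{11}=1+\kappa z$, instruction 3 contributes $-2Kc\,bz$, which is equivalent to $Kc|z-b|$.

At instruction 4 we have $Z_{22}=c/\kappa+cz'+X_b$. Its decision has no later effect, and the best one pays
$$K\min\{0,c(1-z')-X_b\}.$$
Up to affine terms, the expectation is $-K\varphi_b(c(1-z'))$. Since $\varphi_b$ is convex and vanishes at $0$, this is at least $-K(1-z')\varphi_b(c)$, with equality for $z'\in\{0,1\}$. Up to affine terms, the last expression is $K\Delta bz'$, which is equivalent to $\frac{K\Delta}2|z'-1+b|$.

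We can therefore choose the prices so that the expected payment, given $(z,z',b)$ and the past, is at least
$$\text{const}+\pi b+\frac{K\Delta}{2}\big(|z-b|+|z'-1+b|\big),\tag{11}$$
where $\pi$ is now the price of the move. Equality is attained by the *honest* choice $z=b$, $z'=1-b$.

*Charges.* By (10), under honest play the memory block is a known matrix plus the symmetric matrix with zero diagonal whose off-diagonal entries are the counters. Implement a charge by a noiseless test supported on this block. Its matrix $P$ has off-diagonal entries $\ell_i/2$ and a diagonal large enough that $P\succeq0$. The known part of $\langle P,Z\rangle$ is absorbed in the price.

A dishonest move shifts the memory by at most $|z-b|+|z'-1+b|$ in norm. Choose $K\Delta/2$ larger than the sum of $\|P\|$ over all charges. By (11), dishonesty then never pays.

*Tosses.* Use a move of price zero, preceded by the test $(0,0,\lambda E_3,0)$. Whatever the decision in that test, it makes $\chi:=Z_{33}$ the square of a fresh standard normal variable. Let $\mu$ be the median of $\chi$. In instruction 3, add $K'E_3$ to $P$ and $K'\mu$ to the price. Apart from a term independent of the strategy, this charges $K'|\chi-\mu|$ whenever $b$ differs from the fair bit $\mathbf 1\{\chi>\mu\}$.

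Let $\Lambda\le\mathrm{poly}$ bound the range of the total payment in the counter game. Replacing the toss decisions by these fair bits gives a legitimate randomised play of that game. The expected gain from disobeying is thus at most $\Lambda\,\mathsf P(|\chi-\mu|<\Lambda/K')$ per toss. A polynomial $K'$ makes the total at most $1/2$.

The prices and the additive constant involve a fixed number of real constants defined by Gaussian integrals in at most two variables. Computing them to inverse-polynomial accuracy takes poly time and adds an error of at most $1/2$. ∎

We can now prove the theorems.

*Proof of Theorem 1.* Let $n\ge16$ and $d=\binom{n-4}2$, so that $d\ge n^2/4$. Take a graph with $v\ge d$ vertices. After adding isolated vertices, split it into $d$ groups of size $\lceil v/d\rceil$. Put $M=3^{\lceil v/d\rceil}$, and let $x_i\in\{0,\dots,M-1\}$ encode a colouring of group $i$.

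For $i<j$, define $\iota_{ij}$ on $\{0,\dots,M^2-1\}$ as follows. The number $\iota_{ij}(Mx_i+x_j)$ is $1$ if the two colourings leave a monochromatic edge within the union of the two groups, and $0$ otherwise.

The functions $\psi_{ij}(t)=\iota_{ij}(t)-t^2$ and $\psi(t)=-t^2$ have non-positive second differences. On an integer interval, such a function is an affine function plus a non-negative combination of the functions $\min\{0,l-t\}$, $l\in\mathbb Z$. On a bounded range, an affine function is itself a charge up to a constant. So, up to a constant, $\mathcal O(M^2)$ charges produce
$$\psi_{ij}(Mx_i+x_j)+\psi(Mx_i-x_j)=\iota_{ij}(Mx_i+x_j)-2M^2x_i^2-2x_j^2.\tag{12}$$

The game first offers $M-1$ moves on each counter $i$. The $l$-th has price $(2l-1)\zeta_i$, where $\zeta_i=2M^2(d-i)+2(i-1)$. The least price of reaching $x_i$ is $\zeta_ix_i^2$. The game then charges (12) for all $i<j$, and the quadratic terms cancel. Up to a known constant, its value is
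$$\min_x\sum_{i<j}\iota_{ij}(Mx_i+x_j).$$
This is $0$ if the graph is 3-colourable and at least $1$ otherwise.

Multiply all payments by $10$, and apply Lemmas 5 and 4 with $m=n-4$. The instance has dimension $n$. Evaluation with $\varepsilon=1$ gives a total error of at most $3$, and any error below $5$ decides colourability.

Both the construction time and the size $s$ are at most $(vM)^C$, where $C$ depends only on $\lambda$. If $cn^2\ge1$, an $\mathcal O(s^{cn^2})$ algorithm for this fixed $n$ decides colourability in time
$$\mathcal O\big((vM)^{Ccn^2}\big)\le v^{\mathcal O_n(1)}\,3^{4Ccv}.$$
Choose $c$ with $3^{4Cc}<2^{\delta_0}$, and take $n_0\ge\max\{16,c^{-1/2}\}$. Such an algorithm then contradicts Fact 1. ∎

*Proof of Theorem 2.* Given a formula as in Fact 2, use one counter for each variable, adding unused counters to reach a number of the form $\binom m2$. Set the variables in order by tosses and by moves of price zero. For a clause with literals $l_1,\dots,l_w\in\{0,1\}$, which are affine in the counters, apply the charges
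$$\sum_{j=1}^w\min\{0,\ l_1+\dots+l_{j-1}-l_j\}.$$
Only the first true literal contributes, so the sum is $-1$ if the clause is satisfied and $0$ otherwise.

The value of the game is thus minus the maximum expected number of satisfied clauses, and that maximum is at least $1/2$. Multiply the payments by a large constant and apply Lemmas 5 and 4. An additive error of $3$ then yields the approximation in Fact 2. For $\rho=1$, Lemma 4 also bounds $a$ polynomially. ∎

*Proof of Theorem 3.* Put $r=n(n+1)/2$, $d=n+r$, $k=n+2$, and $N=k+r$. Take $e_0=0$ and $A_j=I$. Let $\Sigma_j=I$ for $j\le k$ and $\Sigma_j=0$ afterwards. The weights up to time $k$ are $I$, and the prices before slot $k$ are zero.

Choose a basis $\Omega_1,\dots,\Omega_r$ of the symmetric matrices with $I\preceq\Omega_t\preceq2I$. For $1\le t\le r$, time $k+t$ has weight $\tau^t\Omega_t$, and slot $k+t-1$ has price $\tau^t(1-\lambda)\vartheta_t$, where $\vartheta_t=12^{r-t}\vartheta$. We choose $\vartheta$ large and then $\tau$ small. Below, the $c_i$ are positive constants independent of the policy and of $K$.

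The *regret* of an action is its Bellman cost minus the least Bellman cost at that state. Regrets are non-negative, and their expected sum is $J-J^\star$.

*Step 1: The reachable states fill a ball.* Consider the trajectory produced by unanswered transmissions in slots $1,\dots,n+1$. On it, $(\breve e_1,\dots,\breve e_{n+1})$ has a positive continuous density. By (1),
$$S_k=S+m\xi_k^T+\xi_km^T+\xi_k\xi_k^T,$$
where
$$m=\lambda\breve e_{n+1},\qquad S=\lambda\breve e_{n+1}\breve e_{n+1}^T+(1-\lambda)\sum_{j=1}^n\lambda^{n+2-j}\breve e_j\breve e_j^T.$$
The map to $(m,S)\in\mathbb R^d$ is a submersion at a point where $\breve e_1,\dots,\breve e_n$ are orthonormal and $|\breve e_{n+1}|=1$.

Let $\mathcal G$ be the event that this trajectory lies in a small neighbourhood of that point and $\theta_1=\dots=\theta_{n+1}=0$. Restricted to $\mathcal G$, the law of $(m,S)$ dominates a positive multiple of Lebesgue measure on a ball $\mathcal B$, which does not depend on $\vartheta$ or $\tau$. By Lemma 2, on $\mathcal G$ the first silence in these slots has regret at least $(1-\lambda)/2-a$. This exceeds $(1-\lambda)/4$ for small $\tau$.

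*Step 2: Distinct states need distinct continuations.* There is no noise after time $k$. If the encoder has been silent since then, the advantage of transmitting in slot $k+t-1$ is $\tau^t(1-\lambda)F_t(S_k)$, where
$$F_t(X)=\langle\Omega_t,X\rangle-\vartheta_t+\varrho_t(X).$$
The later value function is a minimum of affine functions of the second moment, with slopes $\mathcal O(\tau^{t+1})$. Hence $\varrho_t$ is $\mathcal O(\tau)$-Lipschitz, and $\varrho_t(0)=0$. For small $\tau$ and $X\succeq0$,
$$\tfrac12\operatorname{tr}X-\vartheta_t\le F_t(X)\le\tfrac52\operatorname{tr}X-\vartheta_t.\tag{13}$$

Take $(m,S)$ and $(m',S')$ in $\mathcal B$ at distance $\delta$. Then
$$\langle\Omega_t,S_k-S_k'\rangle=\langle\Omega_t,S-S'\rangle+2\xi_k^T\Omega_t(m-m').$$
Choose $t$ to maximise the modulus of the first term. Consider the cone of half-angle $\pi/3$ about $\pm\Omega_t(m-m')$, with the sign that makes the two terms agree; if $m=m'$, take any axis. For $\xi_k$ in this cone with $|\xi_k|\ge1$, the sum has modulus at least $c_1\delta$, where $c_1$ depends only on the basis.

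Along each ray of the cone, $F_t(S_k)+F_t(S_k')$ is negative for $|\xi_k|\le2$ if $\vartheta$ is large, and it tends to $+\infty$. It therefore has a zero. There, (13) bounds both traces by $4\vartheta_t$. Consequently $|\xi_k|$ is bounded independently of $\tau$, and $F_{t'}\le-2\vartheta$ at both states for all $t'<t$. For small $\tau$, the numbers $F_t(S_k)$ and $F_t(S_k')$ have opposite signs at this zero and modulus at least $c_1\delta/4$.

By Lipschitz continuity, these sign conditions persist, with margins halved, on a radial interval of length $c_2\delta$. They thus hold with probability at least $c_3\delta$. On this event, a continuation policy common to both states either transmits before slot $k+t-1$, which is wrong for both, or acts wrongly for one of them in that slot. Its expected regrets from the two states therefore sum to at least $c_4\delta^2$.

*Step 3: Counting.* On the trajectory of Step 1, each label determines a continuation policy. By Step 2, the points of $\mathcal B$ at which that continuation has regret below $c_4\delta^2/2$ form a set of diameter at most $\delta$. For $\delta=c_5K^{-1/d}$, the $K$ sets cover at most half of $\mathcal B$.

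On $\mathcal G$, with $(m,S)$ in the remainder, the policy either incurs the regret of Step 1 or has conditional expected regret at least $c_4\delta^2/2$. Hence $J-J^\star\ge cK^{-2/d}$, and $2/d=4/(n(n+3))$. ∎

*Proof of Theorem 4.* By Lemma 2, it suffices to approximate $U_0(e_0,0)$. Let $\delta\le1/16$ be the largest power of two with $16N^2a\sqrt\delta\le\varepsilon$. Then $1/\delta=s^{\mathcal O(1)}$.

We store pairs $(m,R)$, where $m$ is the conditional mean before the current innovation is added. Start with $\mathcal S_0=\{(e_0,0)\}$. For each $(m,R)\in\mathcal S_k$, each value of $\hat\xi_k$, and each action and feedback outcome, compute the next pair exactly from (1), using $\breve e_k=m+\hat\xi_k$.

For $k<t<N$, factor $B_{t,k+1}=GDG^T$ as in (3). The *signature* of a new pair $(m,R)$ lists, for all these $t$, the entries of $G^Tm$ and the number $\langle B_{t,k+1},R\rangle$. Each is truncated to $1+\log_2(1/\delta)$ significant binary digits, with its sign and exponent retained. Pairs with equal signatures satisfy (4). Form $\mathcal S_{k+1}$ by keeping one pair for each signature that occurs.

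Every stored pair is obtained by running (1) along a single path, so its bit length is polynomial in $s$. The non-zero listed numbers therefore have moduli between $2^{-s^{\mathcal O(1)}}$ and $2^{s^{\mathcal O(1)}}$. A signature is thus determined by the position of $(m,R)$ relative to $H=s^{\mathcal O(1)}$ hyperplanes. In dimension $d$, there are at most $(2H+1)^d$ such positions. In general $d=n(n+3)/2$. If $\rho=0$ or $\lambda=0$, then $R_k=0$ throughout, and $d=n$. Hence $|\mathcal S_k|\le s^{\mathcal O(d)}$.

Now run the Bellman recursion backward on these sets, replacing each successor by its representative. Compute the law of $\hat\xi_k$ to total variation error $\delta$, which takes time $s^{\mathcal O(n)}$. By Lemma 3 and induction, the number computed at $(m,R)\in\mathcal S_k$ is within
$$(N-k)\big(15Na\sqrt\delta+a\delta\big)$$
of $\mathsf EU_k(m+\hat\xi_k,R)$. At $k=0$ this is at most $\varepsilon$. The total time is $s^{\mathcal O(d)}$. ∎
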